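# Computational Power of Individual Weights in Neural Networks: A Threshold at Kolmogorov Complexity log log log n

Claude

*Autonomous unpublished manuscript*

***Abstract*—Balcázar, Gavaldà, and Siegelmann showed that polynomial-time recurrent networks with saturated-linear activation form a proper hierarchy according to the time-bounded Kolmogorov complexity of their weights: some weight from a sufficiently higher level adds computational power. We determine when "some" can be replaced by "every." For a level given by a class $F$ of bounds with standard closure properties, every real number outside the level adds power, when adjoined to its weights, if and only if $F$ contains $\log\log n$. If complexity is measured on approximations instead of binary digits, $\log\log\log n$ suffices. The reason is that a network can turn any finite set of weights into a tally oracle with the help of one auxiliary weight of complexity $(1+o(1))\log\log\log n$. We prove this amount optimal, including the leading constant. As a result, the equivalence of networks and tally oracles needs no closure hypothesis for sets of weights that contain all reals of this complexity, or that consist of reals of logarithmic complexity. Between such sets, inclusion of language classes coincides with polynomial-time reducibility of the weights.**

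***Index Terms*—Kolmogorov complexity, neural networks, real numbers, tally oracles.**

## I. INTRODUCTION

We consider analog recurrent neural networks: finitely many processors, each of which repeatedly applies a continuous activation function to a weighted sum of the states and inputs. With the saturated-linear activation, polynomial-time networks decide the class P if their weights are rational [11], and the class P/poly if their weights are arbitrary reals [10].

Balcázar, Gavaldà, and Siegelmann [1] explained the difference in terms of the information contained in the weights. Their equivalence theorem [1, Thm. 5.2] identifies networks with Turing machines that consult the expansions of the weights as tally oracles. It assumes that the set of expansions contains $1^\infty$ and is closed under mixing, that is, interleaving. Their hierarchy theorem [1, Thm. 7.2] says that a sufficiently larger bound on the Kolmogorov complexity of the weights gives a strictly larger class of languages. Cabessa and Strozecki [3] gave a new diagonalization for this hierarchy and extended it to evolving and stochastic networks.

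For analog networks, both papers obtain power from weights in a Cantor set, whose digits a network can read one by one. Closure under mixing serves to supply such weights, and for them the equivalence holds weight by weight [3, Prop. 5]. These results do not say whether an *arbitrary* complex weight is useful. There is an obstacle: the state of a network depends continuously on its weights, while its answers are discrete. Indeed, we will see that for a comeager set of reals $r$, polynomial-time networks with the weight $r$ and rational weights decide only P.

We measure how much auxiliary information removes this obstacle. Write $\lambda(n)=\log\log\log n$.

- One auxiliary weight of complexity $\lambda+3\log\lambda$ lets a network convert any finite set of weights into a tally set from which they can be approximated in polynomial time. Weights of logarithmic complexity need no help (Theorems 5.3 and 5.4).
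- For a certain recursive weight, auxiliary weights of joint complexity $\lambda-2\log\lambda$ do not suffice (Theorem 6.1).
- Suppose a set of weights contains all reals of complexity $\lambda+3\log\lambda$, or consists of reals of logarithmic complexity. Then the equivalence theorem holds without a closure assumption, with suitably rounded values of the weights as oracles. Between such sets we obtain an exact inclusion criterion (Theorems 5.5 and 5.6).
- At a level of the hierarchy, in the sense of Definition 4.2, *every* real outside the level adds power if and only if the level allows complexity $\log\log n$. When complexity is measured on approximations, every real outside the level adds power as soon as the level allows complexity $\lambda$ (Theorem 7.1).

The triple logarithm arises as follows. Up to precision $2^{-n}$ there are about $\log\log n$ scales that polynomial time can tell apart. At each scale a weight can spoil one rounding rule by lying too close to its boundary. Naming a rule that is never spoiled takes about $\log\log\log n$ bits.

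Several ingredients are borrowed. Shifting a number before rounding it is the device of Saks and Zhou [9]. The number of bits needed to make rounding reproducible is studied, for finitely many quantities, by Dixon *et al.* [4]. Ko [7] separated efficient approximation from efficient computation of digits. Lemma 4.3 is a quantitative form of his result, and it uses the halving diagonalization familiar from Kannan [5]. The difficulty of measuring reals close to dyadic rationals appears in Beggs, Costa, and Tucker [2]. Its recursion-theoretic counterpart, truth-table reducibility between points of metric spaces, is studied by Kihara [6], following McNicholl and Rute.

### A. Organization of the Paper

Sections II and III fix notation and give the two basic simulations. Section IV defines the complexity of a real number through its digits and through its approximations, and compares the two. Section V proves the equivalence theorem and the inclusion criterion. Section VI shows that the auxiliary information cannot be reduced. The hierarchy theorem for individual weights is stated and proved in Section VII.

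## II. PRELIMINARIES: ORACLES AND APPROXIMATIONS

We write $\log n$ for $\max(1,\lceil\log_2 n\rceil)$, and $\|z\|$ for the distance from $z$ to the nearest integer. The *scales* are the numbers
$$\tau_j=2^{2^j}.$$
Thus $\tau_{j+1}=\tau_j^2$, and $\lambda(\tau_j)=\log j$ for $j\ge1$.

A tally set is a subset of $0^*$. We identify it with its characteristic sequence $\alpha\in\{0,1\}^\infty$, whose first $n$ bits are denoted by $\alpha_{1:n}$. The class $\mathrm P(\alpha_1,\dots,\alpha_k)$ consists of the languages decidable in polynomial time with these oracles.

Real numbers are handled as in [8]. A *name* of $r$ is a sequence of integers $a_n$ with
$$|a_n-2^nr|\le1 .$$
If $a_m$ satisfies this condition and $m>n$, then an integer nearest to $a_m2^{n-m}$ can serve as $a_n$.

We write $r\preceq\alpha_1,\dots,\alpha_k$ if a machine with these tally oracles computes a name of $r$ in time polynomial in $n$. For a set $W$ of reals, $r\preceq W$ means that a machine computes a name of $r$ in time polynomial in $n$ from names of finitely many fixed members of $W$. The machine must work for every choice of those names, and it asks for their terms in unary.

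A machine may also read an auxiliary infinite sequence, its *seed*. A *program* is a self-delimiting code of a machine followed by a finite word $w$. To run the program is to run the machine with $w$ in place of the seed. A run that attempts to read beyond $w$ does not halt. The oracle of a program is empty unless one is specified.

## III. PRELIMINARIES: NETWORKS OVER A SET OF WEIGHTS

We use the model of [1], [10], [11]. A network starts from the zero state and evolves by
$$x_i(t+1)=\sigma\Big(\sum_j a_{ij}x_j(t)+\sum_j b_{ij}u_j(t)+c_i\Big),\qquad \sigma(z)=\min(1,\max(0,z)).$$
The input word arrives on a binary data line, accompanied by a binary validation line. Two output processors remain at $0$ until the network answers. At that moment one of them takes the value $1$, and the other holds the answer, $0$ or $1$. All time bounds are at least linear.

A network is *over* $W\subseteq\mathbb R$ if its weights lie in $\mathbb Q\cup(W+\mathbb Q)$. We let $\mathcal N(W)$ be the class of languages decided in polynomial time by networks over $W$. The Cantor code of a finite or infinite binary sequence is
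$$\delta_4(\alpha)=\sum_i(2\alpha_i+1)4^{-i}.$$

The next two lemmas are the simulations of Siegelmann and Sontag, in the form that we need.

*Lemma 3.1:* For a network over $\{r_1,\dots,r_k\}$ that decides a language, there are a constant $c$ and a polynomial-time machine with the following property. Given $x$, $1^t$ with $t\ge1$, and any integers $a_i$ with $|a_i-2^{ct}r_i|\le1$, the machine determines whether the network answers on $x$ within $t$ steps, and if so, what the answer is.

*Proof:* This is the truncation argument of [10]. Simulate the network with the approximate weights, rounding to $ct$ bits. States lie in $[0,1]$ and $\sigma$ is 1-Lipschitz. Hence the error after $s$ steps satisfies $E_{s+1}\le C(E_s+2^{-ct})$, where $C$ depends only on the network. For large $c$ the error stays below $1/4$ up to time $t$, so rounding recovers the binary outputs. ∎

*Lemma 3.2:* Suppose a Turing machine decides a language using finitely many resources of the following kinds:

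1. an oracle $\alpha$ with $\delta_4(\alpha)\in W$;
2. an oracle in $\mathcal N(W)$;
3. comparisons with a real $r\in W$, in which the machine writes a dyadic rational $q$ and a word $1^m$ such that $|r-q|\ge2^{-m}$, and learns whether $r>q$.

Then a network over $W$ decides the same language with polynomial overhead in time.

*Proof:* Consider flowcharts with finitely many registers holding values in $[0,1]$. An instruction either branches on a register that holds $0$ or $1$, or sets $z:=\sigma(L)$. Here $L$ is an affine form in the registers with coefficients in $\mathbb Q\cup(W+\mathbb Q)$.

A network over $W$ executes an instruction in three steps. It keeps an indicator $b$ for each instruction, equal to $1$ for the current instruction and $0$ for the others. The first step computes all the values $\sigma(L)$ and copies the registers and indicators. The second forms products with the indicators, by
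$$\sigma(z+b-1)=bz,\qquad \sigma(z-b)=(1-b)z,\qquad \sigma(b-z)=b(1-z).$$
The third adds these products to obtain the new registers and indicators. The input is stored, and the flowchart started, as in [11].

A register holds a stack through its Cantor code $z$. The top symbol is $\sigma(4z-2)$, and $\sigma(4z)$ tests for nonemptiness. Pushing and popping a symbol $a$ give $(z+2a+1)/4$ and $4z-2a-1$. Flowcharts therefore simulate Turing machines.

For an oracle of the first kind, set a stack to $\delta_4(\alpha)$ and pop down to the required bit. For one of the second kind, reset a group of registers and use them to simulate the deciding network step by step.

For a comparison, subtract $\lfloor r\rfloor$ from both numbers. The answer is evident unless $0<q<1$. In that case build $q$ in a register $z$ by instructions $z:=(z+a)/2$, load $r$ into a register $y$, and set $z:=\sigma(\frac12+y-z)$. Then apply $z:=\sigma(2z-\frac12)$ a total of $m$ times. Each application doubles the distance from $\frac12$ until saturation. The result is exactly $1$ if $r>q$, and exactly $0$ otherwise. ∎

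## IV. KOLMOGOROV COMPLEXITY OF DIGITS AND OF APPROXIMATIONS

*Definition 4.1:* A sequence $\alpha$ is in $K[f]$ if some machine, with some seed, prints $\alpha_{1:n}$ on input $n$ in time polynomial in $n$, reading at most the first $f(n)$ bits of the seed. A real is in $K[f]$ if the binary expansion of its fractional part is. For a class $F$ of functions, $K[F]=\bigcup_{f\in F}K[f]$.

*Definition 4.2:* A class $F$ of polynomially bounded functions is a *level* if:

1. it contains the constants and is closed under sums and under $O(\cdot)$;
2. for each $f\in F$ and each polynomial $p$, the function $f\circ p$ is bounded by a nondecreasing member of $F$ computable in time polynomial in $n$.

These are the reasonable advice bounds of [1], with monotonicity and closure under sums added. Examples are the constants, the classes $O(\log\cdots\log n)$, the polylogarithms, and the polynomials. For a level $F$, our $K[F]$ is the class $K[F,\mathrm{poly}]$ of [1].

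Two closure properties of a level will be used throughout. Finitely many sequences of $K[F]$ interleave to a sequence of $K[F]$, since their seeds can be interleaved. A tally set in $\mathrm P(\gamma)$ with $\gamma\in K[F]$ is itself in $K[F]$, since the two machines can be composed.

Put
$$\mathcal N_F=\mathcal N(K[F]),\qquad \mathcal N_F(r)=\mathcal N(K[F]\cup\{r\}).$$
The classes $\mathcal N_F$ form the hierarchy of [1]. The real $\delta_4(\gamma)$ has the binary expansion $\gamma_11\gamma_21\cdots$, so it is in $K[F]$ whenever $\gamma$ is. Lemmas 3.1 and 3.2 thus give the characterization from [1]:
$$\mathcal N_F=\bigcup_{\gamma\in K[F]}\mathrm P(\gamma).\tag{1}$$
In particular, the tally sets in $\mathcal N_F$ are exactly the sequences in $K[F]$.

To measure the complexity of approximations, we define
$$K^*[F]=\{r\in\mathbb R : r\preceq\gamma\text{ for some }\gamma\in K[F]\}.$$
This set contains the reals of $K[F]$. The next lemma says when it contains no others.

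*Lemma 4.3:* For a level $F$, the reals in $K^*[F]$ and in $K[F]$ are the same if and only if $\log\log n\in F$.

*Proof:* Suppose $\log\log n\in F$. Let $r\in K^*[F]$, and let $(a_n)$ be a name witnessing this. For every $n$, the difference $\lfloor2^nr\rfloor-a_n$ lies in $\{-1,0,1\}$. Record it in a second seed for each $n=\tau_j$, using two bits each time. The first $n$ digits of $r$ can be read from $\lfloor2^{\tau_j}r\rfloor$, where $j$ is least with $\tau_j\ge n$. This takes polynomial time and $O(\log\log n)$ bits of the second seed. Hence $r\in K[F]$.

For the converse we construct a real $\rho$ with a polynomial-time computable name, such that $\rho\in K[F]$ implies $\log\log n\in F$.

Let $c(i)$ be one plus the exponent of $2$ in $i$. Set $m_1=4$ and $m_{i+1}=m_i^{c(i)+1}$. Since $c(1)+\dots+c(i)\le2i$, we have
$$i\le\log\log m_i\le2i.$$
We take $\rho=\sum_{i\ge1}\varepsilon_i2^{-m_i}$, with $\varepsilon_1=1$ and all $\varepsilon_i\in\{-1,1\}$. The tail after the $i$th term has the sign of $\varepsilon_{i+1}$ and absolute value below $2^{-m_i-1}$. So digit $m_i+1$ of $\rho$ is $0$ if $\varepsilon_{i+1}=1$, and is $1$ otherwise. We may therefore choose these digits freely.

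For $1\le c\le b$, exactly $2^{b-c}$ indices $i\in[2^b,2^{b+1})$ have $c(i)=c$. For each such pair $(b,c)$, start with the list of all programs of length less than $2^{b-c}$. At each of these indices in turn, run the programs still on the list on input $m_i+1$ for $m_i^c$ steps. Choose for digit $m_i+1$ a value that at most half of them print in that position, and keep only the programs that print it. The list starts with fewer than $2^{2^{b-c}}$ programs, so it ends empty. For the remaining indices $i=2^b$, set $\varepsilon_{i+1}=1$.

Computing $\varepsilon_1,\dots,\varepsilon_{i+1}$ takes time polynomial in $2^i$ and $m_{i+1}$, hence polynomial in $m_{i+1}$. Summing the terms with $m_i\le n+2$ and rounding gives a name in polynomial time. Thus $\rho\in K^*[F]$ for every level $F$.

Suppose that $\rho\in K[f]$ with $f\in F$ nondecreasing. Choose $c$ so that the machine printing its digits takes at most $m^c$ steps on input $m+1$, for all $m\ge4$. For $b\ge c$, this machine together with the first $f(m_{2^{b+1}})$ bits of its seed would survive on the list for $(b,c)$. It must therefore be too long to be on that list:
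$$f(m_{2^{b+1}})\ge2^{b-c}-O(1).$$
For $m_{2^{b+1}}\le n<m_{2^{b+2}}$ we have $\log\log n\le2^{b+3}$. It follows that $\log\log n=O(f(n)+1)$. ∎

## V. EQUIVALENCE WITH TALLY ORACLES WITHOUT CLOSURE UNDER MIXING

The following property says that networks can extract the information in their own weights.

*Definition 5.1:* A set $W$ of reals is *legible* if for each $r\in W$ there is a tally set $\alpha_r\in\mathcal N(W)$ with $r\preceq\alpha_r$. We call $\alpha_r$ a *transcript* of $r$.

The sets of weights in [1, Thm. 5.2] are legible, because they contain the Cantor codes of the expansions that generate them. For other sets we obtain transcripts by rounding with an offset.

*Lemma 5.2:* Fix $r\in[0,1)$. Suppose we are given $n$, $e$, and a multiple $\theta\in[0,1)$ of $2^{-e}$ such that
$$\|2^nr+\theta\|\ge2^{-e}.$$
Then $A=\lfloor2^nr+\theta\rfloor$ can be found in time polynomial in $n+e$, using the comparisons of Lemma 3.2. Moreover, $0\le A\le2^n$ and $|A-2^nr|<1$.

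*Proof:* Use binary search. For every integer $a$, the threshold $(a-\theta)2^{-n}$ is at distance at least $2^{-n-e}$ from $r$, so each comparison is permitted with $m=n+e$. The bounds on $A$ follow from $0\le\theta<1$. ∎

Put $f_+(n)=\lambda(n)+3\log\lambda(n)$.

*Theorem 5.3:* For any reals $r_1,\dots,r_k$ there are a sequence $\gamma$ and a tally set $\alpha$ such that:

1. $\gamma$ and $\delta_4(\gamma)$ are in $K[f_+]$;
2. $\alpha\in\mathcal N(\{r_1,\dots,r_k,\delta_4(\gamma)\})$;
3. $r_i\preceq\alpha$ for every $i$.

*Proof:* We may assume that every $r_i$ lies in $[0,1)$. For $j\ge1$ let
$$e_j=\log j+2\log\log j+c.$$
The series $\sum_j1/(j\log^2j)$ converges, so we can fix the integer $c$ to make $4k\sum_j2^{-e_j}<1$.

For given $i$ and $j$, the set of $\theta\in[0,1)$ with $\|2^{\tau_j}r_i+\theta\|<2\cdot2^{-e_j}$ has measure at most $4\cdot2^{-e_j}$. Some $\theta$ avoids all these sets. Its truncation $\theta_j$ to $e_j$ binary digits then satisfies
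$$\|2^{\tau_j}r_i+\theta_j\|\ge2^{-e_j}\qquad\text{for all }i,j.\tag{2}$$

Let $\gamma$ be the concatenation, for $j=1,2,\dots$, of the $e_j$ digits of $\theta_j$ followed by $\tau_j$ zeros. Its first $n$ bits meet only blocks with $j\le\log\log n+1$. With the expansion of $\theta$ as seed, they can be printed in polynomial time from $\lambda(n)+2\log\lambda(n)+O(1)$ seed bits. This is at most $f_+(n)$ for large $n$, and the remaining cases can be stored in the machine. The same bound holds for $\delta_4(\gamma)$, which proves 1).

Let the $j$th block of $\alpha$ consist of the $k$ integers $\lfloor2^{\tau_j}r_i+\theta_j\rfloor$, each written with $\tau_j+1$ bits. Position $n$ lies in a block with $\tau_j\le\max(4,n^2)$. To compute that block, read $\theta_j$ from the first $O(\tau_j)$ bits of $\gamma$ and apply Lemma 5.2, whose hypothesis is (2). Lemma 3.2 now gives 2).

For 3), given $n$, take the least $j\ge1$ with $\tau_j>n$. The $j$th block of $\alpha$ ends at a position polynomial in $n$, and it contains an integer within $1$ of $2^{\tau_j}r_i$. Rescaling and rounding gives the $n$th term of a name. ∎

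If the weight has low complexity, the network can find the offset for itself.

*Theorem 5.4:*

1. If $r\in K^*[O(\log n)]$, then $r\preceq\alpha$ for some tally set $\alpha\in\mathcal N(\{r\})$.
2. If $r\in K[f]$ with $f(n)=o(n)$, then $r$ is recursive in some tally set of $\mathcal N(\{r\})$.

*Proof:* Assume $r\in[0,1)$. For large $n$, the term $a_{2n}$ of a name of $r$ is computed in polynomial time from the first $g$ bits of a seed. In case 1) we can take $g=c\log n$ for a constant $c$, and in case 2) we take $g=n-3$. In both cases $g+3\le n$ for large $n$.

Run this computation, with its polynomial clock, on all words of length $g$. This gives at most $2^g$ candidates for $a_{2n}$. Consider the $2^{g+1}$ multiples of $2^{-g-1}$ in $[0,1)$. For each candidate $a$, at most one of these offsets $\theta$ has $\|2^{-n}a+\theta\|<2^{-g-2}$. Take the first offset that no candidate excludes in this way. The true $a_{2n}$ is a candidate, so
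$$\|2^nr+\theta\|\ge2^{-g-2}-2^{-n}\ge2^{-g-3}.$$
By Lemma 5.2, $A_n=\lfloor2^nr+\theta\rfloor$ is computed, using comparisons with $r$, in total time $2^gn^{O(1)}$. For the finitely many small $n$, store $A_n=\lfloor2^nr\rfloor$. The $A_n$ form a name of $r$.

In case 1), let $\alpha$ be the concatenation of the $A_n$, each written with $n+1$ bits. In case 2), also insert $2^n$ zeros before $A_n$. In both cases each bit of $\alpha$ is computed in time polynomial in its position, and Lemma 3.2 applies. ∎

We can now state the main result of this section.

*Theorem 5.5 (Equivalence Theorem):* Let $W$ be any set of reals that contains all reals of $K[f_+]$, or that is contained in $K^*[O(\log n)]$. Then $W$ is legible. For every legible $W$, with transcripts $\alpha_r$, the following models simulate one another with polynomial overhead:

1. networks over $W$;
2. Turing machines that consult finitely many of the tally oracles $\alpha_r$, $r\in W$;
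3. networks over $\{\delta_4(\alpha_r):r\in W\}$.

*Proof:* Legibility follows from Theorem 5.3 in the first case and from Theorem 5.4 in the second.

A machine as in 2) computes, in polynomial time, names of the weights of a network as in 1) or 3). It then applies Lemma 3.1 with $t=1,2,4,\dots$ until the answer appears. Conversely, Lemma 3.2 simulates such a machine by a network as in 1), because $\alpha_r\in\mathcal N(W)$. The same lemma simulates it by a network as in 3), through the Cantor codes. ∎

This gives an exact test for comparing two such sets of weights.

*Theorem 5.6:* Let $V$ and $W$ be legible; for instance, let each satisfy one of the two hypotheses of Theorem 5.5. Then
$$\mathcal N(V)\subseteq\mathcal N(W)\iff r\preceq W\text{ for every }r\in V.$$

*Proof:* Assume the inclusion, and let $r\in V$. Its transcript is in $\mathcal N(W)$. By Lemma 3.1, the transcript is decided in polynomial time from arbitrary names of finitely many members of $W$. Hence $r\preceq W$.

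Conversely, assume the condition on the right, and take a polynomial-time network over $V$. Names of its weights are computed in polynomial time from names of finitely many members of $W$, and these are computed from their transcripts. By Lemma 3.1, its language is decided in polynomial time with finitely many oracles in $\mathcal N(W)$. By Lemma 3.2, it is in $\mathcal N(W)$. ∎

## VI. OPTIMALITY OF THE AUXILIARY INFORMATION

Put $f_-(n)=\max(0,\lambda(n)-2\log\lambda(n))$. We construct a weight that cannot be transcribed with this much help.

A *cell* of depth $p$ is an interval $[a2^{-p},(a+1)2^{-p}]\subseteq[0,1]$, with $a$ an integer. It is described by a binary word of length $p$. Two cells *overlap* if one contains the other; otherwise their interiors are disjoint.

Such a cell is a *$t$-conflict* for a program if $p\le t$ and there is a word $x$, $|x|\le t$, such that the program halts within $t$ steps on both $(x,p,a)$ and $(x,p,a+1)$, with different outputs. If $r$ lies in the cell, both $a$ and $a+1$ are within $1$ of $2^pr$. So a program whose answers are correct for all such approximations has no conflict containing $r$.

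*Theorem 6.1:* There are a recursive real $r$ and a tally set $S\in\mathrm P^{\mathrm{NP}}$ such that, for every sequence $\gamma\in K[f_-]$:

1. $\mathcal N(\{r\}\cup\{s:s\preceq\gamma\})\subseteq\mathrm P(S,\gamma)$;
2. $r\not\preceq S,\gamma$.

In particular, no tally set $\alpha$ in the class on the left of 1) satisfies $r\preceq\alpha$. The first $n$ digits of $r$ are computable in time $2^{O(\log^2n)}$ with an NP oracle.

*Proof:* Let $\ell_j=\log j-\log\log j$, a nondecreasing sequence. For $m\le\tau_j$ we have $f_-(m)\le\log j-2\log\log j+O(1)$. This gives the following fact.

(∗) For a fixed machine and all large $j$, the program formed from that machine and $f_-(m)$ seed bits, for any $m\le\tau_j$, has length at most $\ell_j$.

*Construction.* We maintain a cell $I$, a counter $h$, and the number $j_0$ of the last active stage. Initially $I=I_0=[0,\frac14]$, $h=1$, $j_0=0$, and no program is marked. At the end of each stage, $I$ will have depth $\tau_{j_0}$.

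Let $I_j$ be the cell at the end of stage $j$. The sequence $S$ is the concatenation of the codes of $I_0,I_1,\dots$. The code of $I_j$ is its describing word, followed by a $1$ and enough zeros to reach length $\tau_j+1$.

Stage $j\ge1$ has three steps.

1. If $j-j_0\le h$, skip this step. Otherwise put $n=\tau_{j_0}+\ell_j+3$. Run every program of length at most $\ell_j$ on input $n$, with oracle $S$, for $\tau_{j-1}$ steps. Replace $I$ by its first subcell of depth $n$ that is disjoint from $[(a-1)2^{-n},(a+1)2^{-n}]$ for every integer output $a$. Increase $h$ by one.
2. While some unmarked program of length at most $\ell_j$ has a $\tau_j$-conflict $C$ that overlaps $I$, take the first such program and conflict. Mark the program, and replace $I$ by the smaller of $I$ and $C$.
3. The stage is *active* if Step 1 was executed or a program was marked. In that case replace $I$ by its leftmost subcell of depth $\tau_j$, and set $j_0=j$.

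Step 1 is well defined. Its queries concern only the part of $S$ already written. There are fewer than $2^{\ell_j+1}$ outputs, and each excludes at most four of the $2^{\ell_j+3}$ subcells. Also $j_0\le j-2$ there, so $n\le\tau_j$. Conflicts in Step 2 have depth at most $\tau_j$ as well, so Step 3 is well defined.

Step 1 is executed infinitely often. Otherwise $h$ would eventually be constant, and from then on a program would be marked at least once in every $h+1$ stages. But the number of programs marked by stage $j$ is less than $2^{\ell_j+1}=O(j/\log j)$.

The cells therefore shrink to a single point, which we take as $r$.

*Complexity.* Conflicts can be found by prefix search with an NP oracle. With that oracle, the first $j$ stages take time polynomial in $\tau_j$. Position $n$ of $S$ is written at a stage with $\tau_j\le\max(4,n^2)$, so $S\in\mathrm P^{\mathrm{NP}}$.

Successive executions of Step 1 are more than $h$ stages apart, so $h=O(\sqrt j)$ at stage $j$. At the end of that stage $j_0\ge j-h$. Thus, for large $j$, the cell $I_{2j}$ has depth at least $\tau_j$. Since $\tau_{2j}=2^{(\log\tau_j)^2}$, this gives the stated time bound for the digits of $r$.

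*Proof of 1).* Let $L$ belong to the class on the left, and let $\beta$ be a seed for $\gamma$. We apply Lemma 3.1, taking the approximation of $r$ as an input and computing those of the other weights from a prefix of $\gamma$. This gives a machine $M$ with seed $\beta$, and polynomials $p$ and $q$ with $q(n)\ge\max(n,p(n))$, such that:

- on $(x,p(|x|),a)$ with $0\le a\le2^{p(|x|)}$, the machine halts within $q(|x|)$ steps;
- it reads at most $f_-(m)$ seed bits, for some $m\le q(|x|)$ that depends only on $|x|$;
- it decides correctly whether $x\in L$ whenever $|a-2^{p(|x|)}r|\le1$.

We let $M$ run forever if its second argument is not $p(|x|)$.

No program formed from $M$ and a prefix of $\beta$ is ever marked. A mark would place $r$ in a conflict of that program, and the two different outputs would then both be correct.

Given a long word $x$, let $j$ be least with $\tau_j\ge q(|x|)$. By (∗), the program formed from $M$ and the seed bits needed for $x$ has length at most $\ell_j$. Since it is unmarked, none of its $\tau_j$-conflicts overlaps $I$ after Step 2 of stage $j$. This remains true of the subcell $I_j$.

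It follows that $M$ gives the same answer on $x$ at both endpoints of every cell of depth $p(|x|)$ that overlaps $I_j$. These cells are consecutive, and one of them contains $r$. So $M$ is correct on $x$ at all their endpoints.

To decide $x$, read $I_j$ from $S$ and evaluate $M$ at one of these endpoints, taking the bits of $\gamma$ directly from the oracle. This takes polynomial time, because $\tau_j\le q(|x|)^2$. Short words are handled by a table.

*Proof of 2).* Suppose $r\preceq S,\gamma$. Then for some $c$, a machine with oracle $S$ and seed $\beta$ computes the term $a_n$ of a name of $r$ within $n^c$ steps, for $n\ge2$. It reads at most $f_-(m)$ seed bits, for some $m\le n^c$.

At an execution of Step 1 we have $n\le\tau_{j-h-1}+j+3$, while $\tau_{j-1}=\tau_{j-h-1}^{\,2^h}$. Both $h$ and $j$ tend to infinity, so $n^c\le\tau_{j-1}$ at all late executions. By (∗), the machine with its seed bits is then among the programs that are run, and it outputs $a_n$. The new cell contains $r$ and is disjoint from $[(a_n-1)2^{-n},(a_n+1)2^{-n}]$. This contradicts the definition of a name. ∎

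Theorems 5.3 and 6.1 place the auxiliary information needed in the worst case at
$$\log\log\log n\pm O(\log\log\log\log n).$$
The construction also marks the limits of our other results.

*Corollary 6.2:* Let $r$ and $S$ be as in Theorem 6.1, let $s=\delta_4(S)$, and let $F$ be a level whose members are all $o(\lambda)$.

1. The set $K[F]\cup\{r\}$ is not legible. The criterion of Theorem 5.6 fails for it: $\mathcal N_F(r)\subseteq\mathcal N_F(s)$, although $r\not\preceq K[F]\cup\{s\}$.
2. If $\mathrm P=\mathrm{NP}$, then $\mathcal N_F(r)=\mathcal N_F$, although $r\notin K^*[F]$.
3. If part 1) of Theorem 5.4 extends to all reals of polylogarithmic complexity, then $\mathrm{EXP}^{\mathrm{NP}}\not\subseteq\mathrm{P/poly}$.

*Proof:* Any finitely many weights from $K[F]$ reduce to a single sequence $\gamma\in K[F]$. Also $K[F]\subseteq K[f_-]$, since small cases can be stored in the machine. Theorem 6.1 therefore applies to every network over $K[F]\cup\{r\}$, and shows that $r$ has no transcript. Lemma 3.2 gives $\mathrm P(S,\gamma)\subseteq\mathcal N_F(s)$. A reduction $r\preceq K[F]\cup\{s\}$ would give $r\preceq S,\gamma$ for some $\gamma\in K[F]$. This proves 1).

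If $\mathrm P=\mathrm{NP}$, then $S\in\mathrm P$, and 2) follows from Theorem 6.1 and (1).

For 3), the positions of the ones in the expansion of $r$, written in binary, form a language in $\mathrm{EXP}^{\mathrm{NP}}$. If this language has polynomial-size circuits, their concatenated descriptions form a seed showing that $r$ has polylogarithmic complexity. Yet $r$ has no transcript in $\mathcal N(\{r\})$. ∎

Without any auxiliary weights, a nonrecursive weight can be entirely useless.

*Proposition 6.3:* For a comeager set of reals $r\in[0,1]$, $\mathcal N(\{r\})=\mathrm P$.

*Proof:* By Lemma 3.1, each language in $\mathcal N(\{r\})$ is decided by a machine $M$ as in the proof of Theorem 6.1, now without a seed. Fix such a machine and a cell $I$.

If some conflict of $M$ overlaps $I$, then their intersection is a cell at no point of which $M$ can be correct. If none does, then evaluation at endpoints, as above, shows that any language that $M$ decides correctly at a point of $I$ is in P. So $M$ decides nothing outside P on a dense open set of reals. Now intersect these sets over the countably many machines. ∎

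## VII. THE HIERARCHY THEOREM FOR INDIVIDUAL WEIGHTS

The hierarchy theorem of [1] gives $\mathcal N_F\subsetneq\mathcal N_G$ when $G$ contains a nondecreasing, polynomial-time computable function $g=o(n)$ such that $f\circ p=o(g)$ for all $f\in F$ and all polynomials $p$. Thus some weight of $K[G]$ takes networks beyond $\mathcal N_F$. We can now say which weights do so.

*Theorem 7.1 (Hierarchy Theorem for Individual Weights):* Let $F$ be a level.

1. The equivalence
$$\mathcal N_F\subsetneq\mathcal N_F(r)\iff r\notin K[F]$$
holds for every real $r$ if and only if $\log\log n\in F$.
2. The equivalence
$$\mathcal N_F\subsetneq\mathcal N_F(r)\iff r\notin K^*[F]$$
holds for every real $r$ if $\log\log\log n\in F$. For an arbitrary level, it holds for every $r\in K^*[O(\log n)]$.
3. Suppose $F=O(f)$ with $f$ unbounded. If no name of $r$ can be computed from the first $O(f(n))$ bits of a seed, even without a time bound, then $\mathcal N_F\subsetneq\mathcal N_F(r)$.
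4. Suppose $F=O(1)$. Then $\mathcal N_F\subsetneq\mathcal N_F(r)$ for every nonrecursive $r\in K[g]$ with $g(n)=o(n)$.

Each of these separations is witnessed by a tally set.

*Proof:* We begin with 2). If $r\in K^*[F]$, then Lemma 3.1 and (1) give $\mathcal N_F(r)=\mathcal N_F$. Suppose $r\notin K^*[F]$. If $\lambda\in F$, then $f_+\in F$, and Theorem 5.3 provides a tally set $\alpha\in\mathcal N_F(r)$ with $r\preceq\alpha$. If $r\in K^*[O(\log n)]$, Theorem 5.4 provides one. Were $\alpha$ in $\mathcal N_F$, it would be in $K[F]$, and $r$ would be in $K^*[F]$. Hence $\alpha$ separates the two classes.

For 1), suppose $\log\log n\in F$. Then $\lambda\in F$, and the equivalence follows from 2) and Lemma 4.3. If $\log\log n\notin F$, the same lemma gives a real $\rho\in K^*[F]\setminus K[F]$. It lies outside $K[F]$ and adds no power.

For 3), Definition 4.2 allows us to take $f$ positive, nondecreasing, and computable in time polynomial in $n$, with $f\circ p=O(f)$ for every polynomial $p$. Call $n$ a *checkpoint* if $\lfloor\log_2f(n)\rfloor>\lfloor\log_2f(n-1)\rfloor$. There are infinitely many checkpoints, and at most $\log_2f(n)$ of them are at most $n$.

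At each checkpoint $n$, choose $\gamma_n\in\{0,1\}$ with $\|2^nr+\gamma_n/2\|\ge\frac14$. Set $\gamma_n=0$ elsewhere. Then $\gamma\in K[F]$, since its seed needs one bit per checkpoint.

Assume $r\in[0,1)$. Let the $n$th block of $\alpha$ have $n+1$ bits, and let it hold $\lfloor2^nr+\gamma_n/2\rfloor$ if $n$ is a checkpoint and zero otherwise. By Lemmas 5.2 and 3.2, $\alpha\in\mathcal N_F(r)$.

Suppose $\alpha\in\mathcal N_F$. Then $\alpha\in K[F]$, so block $m$ is computable from the first $O(f(m))$ bits of a seed. Given $n$, let $m$ be the first checkpoint greater than $n$. We have $f(m-1)<2f(n)$, and therefore $f(m)=O(f(n))$. Rescaling and rounding block $m$ gives the $n$th term of a name of $r$ from $O(f(n))$ seed bits. This contradicts the hypothesis.

For 4), we have $\mathcal N_F=\mathrm P$. By Theorem 5.4, $r$ is recursive in a tally set of $\mathcal N(\{r\})$. That set is not recursive, so it is not in P. ∎

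In particular, from the level $O(\log\log n)$ upward, $K[F]$ is a maximal set of weights for its class of languages: no real can be added to it without enlarging the class. For any two of the iterated-logarithm levels $F\subsetneq G$ used as examples in [1], every real in $K^*[G]\setminus K^*[F]$ witnesses the separation. By Theorem 5.4, it does so with no auxiliary weight.

We have not decided whether the equivalence in part 2) holds for all reals at unbounded levels below $\log\log\log n$. By Corollary 6.2, a positive answer at any level contained in $o(\log\log\log n)$ would imply $\mathrm P\ne\mathrm{NP}$.
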